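# Vibrational Stabilization of Cluster Synchronization in Bidirectional Kuramoto Networks: Exact Rate Threshold and Almost Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control can restore cluster synchronization without measuring the oscillators. The available guarantees are local, use intra-cluster edges only, and require an M-matrix condition. We consider connected Kuramoto networks with bidirectional, possibly asymmetric couplings and an invariant partition into two or more connected clusters, each with at least two nodes. Allowing zero-mean inputs of unrestricted amplitude and waveform on all existing edges, we find in closed form the supremum of the achievable exponential rates. If the natural frequencies are not all equal, the pattern can always be stabilized. If they are all equal, it can be stabilized exactly when finitely many linear inequalities in the weights hold. Every positive rate below the supremum is achieved by periodic inputs of arbitrarily high frequency that also attract almost every initial state. For two clusters with distinct frequencies, a single sinusoid gives local exponential stability.

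**Index Terms:** Vibrational control, cluster synchronization, oscillator networks, almost global stability.

## I. Introduction

In many oscillator networks the units split into groups, with a common phase inside each group. Such patterns serve as models of coordinated neural activity, and a change in the couplings can destabilize them. When the phases cannot be measured, stability has to be restored in open loop.

Vibrational control does this by adding fast zero-mean signals to the parameters of a system. This paper determines when such signals, applied to the edges of a Kuramoto network, can stabilize a given invariant pattern. It also determines how fast, and from which initial states, the pattern can be reached.

**Related work.** The closest result is Theorem 1 of Qin, Nobili, Bassett and Pasqualetti [1]; see also its revision [2] and its precursor [3]. It gives local exponential stability under intra-cluster vibrations, provided that the averaged intra-cluster Jacobians are Hurwitz and a matrix comparing their robustness with the inter-cluster gains is an M-matrix. The balance condition for inter-cluster vibrations appears in [2, Eq. (10)], but the analysis there sets these vibrations to zero. Linear networks are treated in [4], [5]. Without control, weak inter-cluster coupling or large frequency differences give local stability [6], [7].

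Several of our tools are classical. Averaging along the fast flow is the method of [8], [9]. The trace as the limit of stabilization goes back to [8], [10]. Enlarging a control system by conjugation and convexification is the Jurdjevic–Kupka technique [11], and related bracket computations on tori appear in [12]. We also use standard cone and invariant-measure arguments [13], and the Möbius form of sinusoidally coupled flows [14].

**Paper contributions.** We keep the network assumptions of [1] and obtain three results.

1. The sufficient M-matrix condition is replaced by an exact criterion for stabilizability, together with the supremum of the achievable rates. The criterion holds automatically unless all natural frequencies coincide.
2. Local stability is strengthened to almost global convergence, with no loss of rate.
3. For two clusters with distinct frequencies, local stabilization is always possible within the sinusoidal input class of [1].

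All three results vibrate inter-cluster edges, and Section VI shows that this cannot be avoided in general. The first two also use general periodic waveforms, as in [1, Eq. (4)], in place of one sinusoid per edge. They prove that a stabilizing input exists, but they do not test a prescribed input or bound the amplitude needed.

**Notation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\partial_i=\partial/\partial\theta_i$. Vector fields are smooth and act on functions as derivations. We write $[X,Y]=\mathrm{ad}_XY=(DY)X-(DX)Y$, and $e^{sX}$ for the flow of $X$. The pullback by a diffeomorphism $g$ is $g^*Y=(Dg)^{-1}Y\circ g$. Thus $\frac{d}{ds}(e^{sX})^*Y=(e^{sX})^*[X,Y]$.

## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

Consider the network
$$\dot\theta_i=\omega_i+\sum_{j=1}^n w_{ij}\sin(\theta_j-\theta_i),\tag{1}$$
where $W=[w_{ij}]$ is nonnegative with zero diagonal. A partition $\mathcal P_1,\dots,\mathcal P_r$ of the nodes defines the cluster synchronization manifold
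$$\mathcal M=\{\theta\in\mathbb T^n:\theta_i=\theta_j\text{ for all }i,j\in\mathcal P_k\text{ and all }k\}.$$
The following assumptions, taken from [1], hold throughout.

**Assumption 1 (Structure).** We have $w_{ij}>0$ if and only if $w_{ji}>0$, and the resulting graph is connected. There are $r\ge2$ clusters. Each has $n_k\ge2$ nodes and induces a connected subgraph.

**Assumption 2 (Invariance).** The nodes of $\mathcal P_k$ share a natural frequency $\bar\omega_k$. For $\ell\ne k$, the sum $c_{k\ell}=\sum_{j\in\mathcal P_\ell}w_{ij}$ is the same for all $i\in\mathcal P_k$.

**Definition 1.** The manifold $\mathcal M$ is *exponentially stable with rate* $\rho>0$ if there are $C,\delta>0$ such that $\operatorname{dist}(\theta(0),\mathcal M)<\delta$ implies
$$\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\rho t}\operatorname{dist}(\theta(0),\mathcal M),\qquad t\ge0.$$
It is *almost globally attractive* if $\operatorname{dist}(\theta(t),\mathcal M)\to0$ for Lebesgue-almost every $\theta(0)$.

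### B. Vibrational Control in Kuramoto-Oscillator Networks

The controlled network is
$$\dot\theta_i=\omega_i+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i).\tag{2}$$
A *vibrational input* is a piecewise continuous $V(t)=[v_{ij}(t)]$ such that $v_{ij}=0$ whenever $w_{ij}=0$, and $t^{-1}\int_0^tV\to0$ as $t\to\infty$. As in [1], $v_{ij}$ and $v_{ji}$ may differ, and the instantaneous weights may be negative.

Let $\mathcal U$ be the space of *balanced* matrices. These are the real matrices $U$ supported on the edges for which $c_{k\ell}(U)=\sum_{j\in\mathcal P_\ell}u_{ij}$ is independent of $i\in\mathcal P_k$ whenever $k\neq\ell$. In particular, $W\in\mathcal U$. The inputs we construct have the form
$$V(t)=\frac1\varepsilon U_1\Big(\frac t\varepsilon\Big)+U_0\Big(\frac t\varepsilon\Big),\tag{3}$$
where $U_0,U_1:\mathbb R\to\mathcal U$ are smooth, share a period, and have zero mean.

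**Objective:** Decide whether some vibrational input stabilizes $\mathcal M$, and find the achievable rates and region of attraction.

## III. Preliminary

### A. Graph-Theoretical Notations

For $U\in\mathcal U$, let $w_{\rm in}(U)=\sum_k\sum_{i,j\in\mathcal P_k}u_{ij}$, and put $w_{\rm in}=w_{\rm in}(W)$. Clusters $k\neq\ell$ are *adjacent* if $c_{k\ell}>0$. This relation is symmetric and defines a connected *quotient graph*. For $U\in\mathcal U$ and $\nu\in\mathbb R^r$, define
$$F_{ij}=\sin(\theta_j-\theta_i)\partial_i,\qquad F_U=\sum_{i,j}u_{ij}F_{ij},\qquad \Omega_\nu=\sum_k\nu_k\sum_{i\in\mathcal P_k}\partial_i.$$
The vector field of (1) is $f=\Omega_{\bar\omega}+F_W$.

For each ordered pair of adjacent clusters, fix a *nonconstant* map $\chi:\mathcal P_k\to\mathcal P_\ell$ that sends each node to one of its neighbors. Such a map exists. Indeed, every node of $\mathcal P_k$ has a neighbor in $\mathcal P_\ell$. If a first choice is constant, take another node $j\in\mathcal P_\ell$ and a neighbor $i\in\mathcal P_k$ of $j$, and reset $\chi(i)=j$. Put
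$$S_{k\ell}=\sum_{i\in\mathcal P_k}F_{i\chi(i)}.\tag{4}$$
Each $S_{k\ell}$, and each $F_{ij}$ on an intra-cluster edge, equals $F_U$ for some $U\in\mathcal U$.

### B. Incremental Dynamics

Choose a rooted spanning tree in each cluster. Let $\phi_k$ be the phase of the $k$th root. Let $x_1,\dots,x_d$ be the phase differences along the tree edges, where $d=n-r\ge2$. Then $\theta\mapsto(x,\phi)$ is a linear automorphism of $\mathbb T^n$, and $\mathcal M=\{x=0\}$. Norms of $x$ use representatives in $[-\pi,\pi]^d$.

For a field $Y$ tangent to $\mathcal M$, let $Y^\circ$ be its restriction to $\mathcal M$ and $Y^x$ its $x$-component. Set
$$A_Y(\phi)=\frac{\partial Y^x}{\partial x}(0,\phi),\qquad \tau_Y=\operatorname{tr}A_Y=(\operatorname{div}Y)|_{\mathcal M}-\operatorname{div}Y^\circ.$$
The fields $\Omega_\nu$ and $F_U$ are tangent to $\mathcal M$. We have $A_{\Omega_\nu}=0$, and computing the two divergences gives
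$$\tau_{F_U}=-w_{\rm in}(U)-\sum_{k\ne\ell}(n_k-1)c_{k\ell}(U)\cos(\phi_\ell-\phi_k),\tag{5}$$
where the sum is over ordered pairs. Restriction to $\mathcal M$ preserves brackets, and $\operatorname{div}[X,Y]=X\operatorname{div}Y-Y\operatorname{div}X$. Therefore
$$\tau_{[X,Y]}=X^\circ\tau_Y-Y^\circ\tau_X.\tag{6}$$

## IV. Vibrational Stabilization: General Results

To reach conclusions far from $\mathcal M$, we average the nonlinear system on the whole torus.

**Lemma 1 (Averaging).** *Let $U_0,U_1$ in (3) have period $T$. Suppose that $\Phi_s$ is a $T$-periodic family of diffeomorphisms preserving $\mathcal M$, with $\partial_s\Phi_s=F_{U_1(s)}\circ\Phi_s$. Put*
$$\bar Z=\frac1T\int_0^T\Phi_s^*\big(f+F_{U_0(s)}\big)\,ds.\tag{7}$$
*For small $\varepsilon$, a smooth time-periodic change of coordinates preserving $\mathcal M$ transforms (2) into $\dot z=\bar Z(z)+E(t,z)$. Here $E(t,\cdot)$ is tangent to $\mathcal M$, and $\sup_t\|E(t,\cdot)\|_{C^1}=O(\varepsilon)$.*

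We next describe averaged fields that can be produced in this way. Let $\Gamma$ be the group generated by the maps $e^{F_U}$, $U\in\mathcal U$. Let $\mathfrak g$ be the Lie algebra generated by the $F_U$, and let $\mathfrak d=[\mathfrak g,\mathfrak g]$. Define
$$\mathcal L=\operatorname{span}\{g^*F_U-F_U:g\in\Gamma,\ U\in\mathcal U\},\qquad \mathcal A=\overline{\operatorname{conv}\{g^*f:g\in\Gamma\}+\mathcal L},$$
with closure in the $C^\infty$ topology. All these fields are tangent to $\mathcal M$.

**Lemma 2 (Realizable fields).**

*(a) Every $Y\in\mathcal A$ is a $C^1$ limit of averaged fields (7) with $T=1$.*

*(b) $\mathcal A+\mathfrak d=\mathcal A$.*

*(c) Suppose that the $\bar\omega_k$ are not all equal. For every $N>0$ there is $\nu$ such that $\Omega_\nu+F_W\in\mathcal A$ and $|\nu_k-\nu_\ell|\ge N$ for all $k\ne\ell$.*

Lemmas 1 and 2 are proved in Appendices A and B. Now define
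$$\rho^*=\begin{cases}\displaystyle\frac1d\min_{\sigma\in\{\pm1\}^r}\Big(w_{\rm in}+\sum_{k\ne\ell}(n_k-1)c_{k\ell}\sigma_k\sigma_\ell\Big),&\text{if the }\bar\omega_k\text{ are all equal},\\[2mm] w_{\rm in}/d,&\text{if the }n_k\text{ are all equal and the }\bar\omega_k\text{ are not},\\[1mm] +\infty,&\text{otherwise}.\end{cases}\tag{8}$$

**Theorem 1 (Exact threshold and almost global stabilization).** *Let Assumptions 1 and 2 hold.*

*(i) For every $\rho$ with $0<\rho<\rho^*$, there are smooth, 1-periodic, zero-mean $U_0,U_1:\mathbb R\to\mathcal U$ and $\varepsilon^*>0$ with the following property. For every $0<\varepsilon<\varepsilon^*$, the input (3) makes $\mathcal M$ exponentially stable with rate $\rho$ and almost globally attractive for (2).*

*(ii) If any vibrational input makes $\mathcal M$ exponentially stable with rate $\rho>0$, then $\rho\le\rho^*$.*

The proof is in Appendix F. Part (ii) does not assume that the input is periodic, fast or balanced. Since $w_{\rm in}>0$, the theorem has the following consequence.

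**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some vibrational input makes $\mathcal M$ exponentially stable.*

*(b) Some input (3) makes $\mathcal M$ exponentially stable and almost globally attractive.*

*(c) Either the natural frequencies are not all equal, or*
$$w_{\rm in}+\sum_{k\ne\ell}(n_k-1)c_{k\ell}\sigma_k\sigma_\ell>0\quad\text{for all }\sigma\in\{\pm1\}^r.$$

**Connections with the M-matrix condition:** The inputs of [1], [2] are vibrational inputs. Every pattern that they stabilize therefore satisfies (a), and so can be stabilized almost globally. The M-matrix condition asks the intra-cluster dynamics to dominate the inter-cluster coupling. By Corollary 1, no domination is needed once two natural frequencies differ, however slightly.

## V. Design of Vibrational Control

The averaged field that proves Theorem 1(i) is a sum of two fields. The first sets the rate near $\mathcal M$. The second brings almost every state close to $\mathcal M$.

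### A. Dynamics Near the Manifold

The next lemma also holds for $r=1$, which lets us apply it to the quotient graph.

**Lemma 3 (Available brackets).**

*(a) If $\{i_0,i_1\}$ is an intra-cluster edge and $j\notin\{i_0,i_1\}$, then $\sin(\theta_{i_1}-\theta_{i_0})\partial_j\in\mathfrak d$. Moreover, $\sin x_\beta\,\partial_{x_\alpha}\in\mathfrak g$ for all $\alpha,\beta$.*

*(b) Let $\alpha\ne\beta$ and $Z=P_1\sin x_\alpha\,\partial_{x_\alpha}+P_2\sin x_\beta\,\partial_{x_\beta}$, where $P_1,P_2$ are polynomials in $\cos x_\alpha$ and $\cos x_\beta$. If $\operatorname{div}Z=0$ whenever $x_\alpha,x_\beta\in\{0,\pi\}$, then $Z\in\mathfrak d$.*

**Lemma 4 (Uniform contraction).** *For every $\rho<\rho^*$ there are $Y\in\mathcal A$ and a smooth $b:\mathcal M\to\mathbb R$ such that, on $\mathcal M$,*
$$A_Y=\frac{\tau_Y}{d}I,\qquad \tau_Y+Y^\circ b<-d\rho.\tag{9}$$

The proofs are in Appendices C and D.

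### B. Dynamics Away from the Manifold

Write $\mathsf s_\alpha=\sin x_\alpha$, $\mathsf c_\alpha=\cos x_\alpha$ and $\mathsf u_\alpha=(1-\mathsf c_\alpha)/2$. Fix numbers $\Lambda_2>\dots>\Lambda_d>0$ with sum $1$, and let
$$X=-16\,\mathsf u_1\big(\mathsf s_1\partial_{x_1}+\mathsf c_2^3\mathsf s_2\partial_{x_2}\big)-\sum_{\alpha=2}^d\Lambda_\alpha\mathsf u_\alpha\big(\mathsf s_\alpha\partial_{x_\alpha}+\mathsf c_1\mathsf s_1\partial_{x_1}\big).\tag{10}$$
In each parenthesis, the first term pulls one coordinate toward zero. The second corrects the divergence so that Lemma 3(b) applies.

**Lemma 5 (Robust attraction).** *The field $X$ belongs to $\mathfrak d$, and $x^\top X^x\le0$ for $\|x\|_\infty\le\pi/2$. For every $\eta>0$ there is $\delta>0$ with the following property. If $E$ is smooth and $\sup_t\|E(t,\cdot)\|_{C^1}\le\delta$, then for almost every initial state the solution of $\dot z=X(z)+E(t,z)$ satisfies $\|x(t)\|_\infty\le\eta$ for all large $t$.*

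The proof is in Appendix E.

### C. A Single Sinusoid for Two Clusters

Let $J_k$ be the Jacobian at synchrony of the isolated $k$th cluster, in its tree coordinates. Its eigenvalues are the negatives of the nonzero Laplacian eigenvalues of a strongly connected graph, so $J_k$ is Hurwitz.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $r=2$ and $\bar\omega_1\ne\bar\omega_2$. Let $\rho>0$ be such that $J_1+\rho I$ and $J_2+\rho I$ are Hurwitz. Apply*
$$v_{i\chi(i)}(t)=\frac a\varepsilon\sin\frac t\varepsilon,\qquad i\in\mathcal P_1,\tag{11}$$
*and no other vibration. For every sufficiently large $a$ there is $\varepsilon^*>0$ such that $\mathcal M$ is exponentially stable with rate $\rho$ whenever $0<\varepsilon<\varepsilon^*$.*

The proof is in Appendix G. On average, the input multiplies the frequency difference by the modified Bessel factor $I_0(a)$.

**Remark 1.** We do not decide whether one sinusoid per edge suffices for $r\ge3$, or whether a finite positive $\rho^*$ is itself attained.

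## VI. Illustrative Example

Take $\mathcal P_1=\{1,2\}$ and $\mathcal P_2=\{3,4\}$. Give the edges $\{1,2\}$ and $\{3,4\}$ weight $w>0$, and the edges $\{1,3\}$ and $\{2,4\}$ weight $1$, in both directions. Let $\bar\omega_1-\bar\omega_2=1$, so that $\rho^*=2w$.

Under any intra-cluster input, $\psi=\phi_1-\phi_2$ obeys $\dot\psi=1-2\sin\psi$ on $\mathcal M$. Along $\psi\equiv5\pi/6$, the trace (5) has time average $\sqrt3-4w$. By (15) below, no intra-cluster vibrational input makes $\mathcal M$ exponentially stable when $w\le\sqrt3/4$.

Now apply (11) with $a=2$, so that $\iota=I_0(2)>2$. With $\xi_2=\theta_4-\theta_3$ and $\xi_1=\theta_2-\theta_1-\xi_2$, the averaged linearization (16) is
$$\dot\psi=\iota-2\sin\psi,\qquad\dot\xi_1=-2(w+\cos\psi)\xi_1,\qquad\dot\xi_2=H'(\psi)\xi_1-2w\xi_2,$$
where $H'$ is bounded. For large $M$, the function $L=M\xi_1^2/(\iota-2\sin\psi)^2+\xi_2^2$ satisfies $\dot L\le-(4w-O(M^{-1/2}))L$. As at the end of Appendix G, this sinusoid achieves any rate below $\rho^*$ once $\varepsilon$ is small. This holds for every $w>0$.

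If instead $\bar\omega_1=\bar\omega_2$, then $\rho^*=2w-1$, and stabilization is possible exactly when $w>1/2$.

## Appendix

### A. Proof of Lemma 1

Put $s=t/\varepsilon$ and $Z(s,\cdot)=\Phi_s^*(f+F_{U_0(s)})$. The substitution $\theta=\Phi_s(y)$ gives $\dot y=Z(s,y)$.

The field $h(s,\cdot)=\int_0^s(Z(s',\cdot)-\bar Z)\,ds'$ is periodic in $s$ and tangent to the subtorus $\mathcal M$. Hence, for small $\varepsilon$, $y=z+\varepsilon h(s,z)$ defines a diffeomorphism preserving $\mathcal M$. In the new variable,
$$(I+\varepsilon D_zh)\dot z=\bar Z(z)+Z(s,z+\varepsilon h)-Z(s,z).$$
Smoothness and compactness give $\dot z=\bar Z+E$ with $E=O(\varepsilon)$ in $C^1$. The manifold $\mathcal M$ remains invariant, so $E$ is tangent to it. ∎

### B. Proof of Lemma 2

(a) By density, it suffices to treat finite sums
$$Y=\sum_p\lambda_p\,g_p^*f+\sum_pg_p^*F_{B_p},\qquad\lambda_p>0,\quad\sum_p\lambda_p=1,\quad\sum_pB_p=0,$$
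with $g_p\in\Gamma$ and $B_p\in\mathcal U$. Each $g_p$ is a product of maps $e^{F_U}$. Each factor is generated by $U$ times a smooth pulse of integral one.

Construct $U_1$ on $[0,1]$ as follows. For each $p$ in turn, apply the pulses that lead from the identity to $g_p$, wait during an interval $\mathcal I_p$, and return by the opposite pulses in reverse order. Let the pulses take total time $\eta$, and let $|\mathcal I_p|=(1-\eta)\lambda_p$. Then $U_1$ has zero mean, and its flow $\Phi_s$ is 1-periodic.

Let $U_0=\sum_p\beta_p(s)B_p$, where $\beta_p$ is a smooth bump of integral one supported in $\mathcal I_p$. Then $U_0$ also has zero mean. The maps $\Phi_s$ range over a compact family that does not depend on $\eta$. Thus $\bar Z=Y+O(\eta)$ in $C^1$.

(b) The identity
$$h^*(g^*F_U-F_U)=\big((g\circ h)^*F_U-F_U\big)-\big(h^*F_U-F_U\big)$$
shows that $\mathcal L$ is $\Gamma$-invariant. Hence $\mathcal A$ is convex and $\Gamma$-invariant, and $\mathcal A+\overline{\mathcal L}=\mathcal A$. Differentiating pullbacks by $e^{sF_U}$ at $s=0$ shows that $\overline{\mathcal L}$ contains every $[F_U,F_{U'}]$ and is invariant under every $\mathrm{ad}_{F_U}$. Such iterated brackets span $\mathfrak d$, so $\mathfrak d\subseteq\overline{\mathcal L}$.

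(c) Consider a field $S=\sum_{i\in Q}F_{i\chi(i)}$, where $Q$ is a set of nodes and $\chi$ is any map with $\chi(Q)\cap Q=\emptyset$. For a constant field $D=\sum_iD_i\partial_i$, differentiation gives
$$\mathrm{ad}_SD=\sum_{i\in Q}(D_i-D_{\chi(i)})\cos(\theta_{\chi(i)}-\theta_i)\partial_i,\qquad \mathrm{ad}_S^2D=\sum_{i\in Q}(D_i-D_{\chi(i)})\partial_i.\tag{12}$$
In particular $\mathrm{ad}_S^3D=\mathrm{ad}_SD$, and therefore
$$\tfrac12\big((e^{sS})^*D+(e^{-sS})^*D\big)=D+(\cosh s-1)\,\mathrm{ad}_S^2D.$$

Suppose that $\Omega_\nu+F_W\in\mathcal A$. Since $g^*F_W-F_W\in\mathcal L$, we also have $g^*\Omega_\nu+F_W\in\mathcal A$ for all $g\in\Gamma$. Take $S=S_{k\ell}$ and use convexity. We may then replace $\nu_k$ by $\nu_\ell+(\nu_k-\nu_\ell)\cosh s$, leaving the other entries unchanged. So $|\nu_k|$ can be made arbitrarily large whenever an adjacent cluster has a different frequency.

Number the clusters so that $1$ and $2$ are adjacent, $\bar\omega_1\ne\bar\omega_2$, and each $k\ge2$ is adjacent to some $p(k)<k$. Start from $\nu=\bar\omega$. For $k=1,\dots,r$ in turn, make $|\nu_k|$ exceed the moduli of all other current entries by at least $N$. Use cluster $2$ when $k=1$, and cluster $p(k)$ otherwise. The latter is possible because $|\nu_{p(k)}|>|\bar\omega_k|$ at that stage. ∎

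### C. Proof of Lemma 3

(a) Put $\gamma=\sin(\theta_{i_1}-\theta_{i_0})$. Call a node $j$ *reached* if $j\in\{i_0,i_1\}$ or $\gamma\partial_j\in\mathfrak d$. In both cases $\gamma\partial_j\in\mathfrak g$. If the set $Q$ in (12) avoids $i_0$ and $i_1$, then $\mathrm{ad}_S^2(\gamma D)=\gamma\,\mathrm{ad}_S^2D$.

Let $i$ be reached, and let $j\notin\{i_0,i_1\}$ be a neighbor of $i$ in the same cluster. Then $\mathrm{ad}_{F_{ji}}^2(\gamma\partial_i)=-\gamma\partial_j$. Hence a cluster containing a reached node is entirely reached.

Next let $\mathcal P_\ell$ be reached, and let $\mathcal P_k$ be an adjacent cluster not containing $i_0,i_1$. The map $\chi$ in (4) is nonconstant and $\mathcal P_k$ is connected. So some edge $\{i,j\}$ of $\mathcal P_k$ has $\chi(i)\ne\chi(j)$. By (12),
$$\mathrm{ad}_{F_{ji}}^2\mathrm{ad}_{S_{k\ell}}^2(\gamma\partial_{\chi(j)})=-\mathrm{ad}_{F_{ji}}^2\Big(\gamma\sum_{m:\chi(m)=\chi(j)}\partial_m\Big)=-\gamma\partial_j.$$
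Thus $\mathcal P_k$ is reached. The quotient graph is connected, so every node is reached. The second assertion follows because $\partial_{x_\alpha}$ is a constant field.

(b) In this part write $x=x_\alpha$ and $y=x_\beta$. Let $p(x)$ and $q(y)$ denote odd trigonometric polynomials. We have $[\sin x\,\partial_x,p\,\partial_y]=p'\sin x\,\partial_y$, and this operation raises the degree by exactly one. Starting from $p=\sin x$, we obtain $p\,\partial_y\in\mathfrak g$ for every $p$. Likewise $q\,\partial_x\in\mathfrak g$ for every $q$. Hence $\mathfrak d$ contains the divergence-free fields
$$R(p,q)=[p\,\partial_y,q\,\partial_x]=pq'\partial_x-p'q\,\partial_y.$$
It also contains $p\cos y\,\partial_y=[p\,\partial_y,\sin y\,\partial_y]$, and therefore
$$[p\cos y\,\partial_y,q\,\partial_x]-R(p,q\cos y)=pq\sin y\,\partial_x.$$
These last fields span $\sin x\sin^2y\;\mathbb R[\cos x,\cos y]\,\partial_x$. The same holds with $x$ and $y$ exchanged. Consequently, a field of the form in (b) lies in $\mathfrak d$ if it satisfies

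$(\ast)$ its $x$-component vanishes for $y\in\{0,\pi\}$, and its $y$-component vanishes for $x\in\{0,\pi\}$.

Let $e_0(t)=\frac12\sin t+\frac14\sin2t$ and $e_\pi(t)=-\frac12\sin t+\frac14\sin2t$. For $\zeta\in\{0,\pi\}$, the derivative $e_\zeta'$ equals $1$ at $\zeta$ and $0$ at the other point. Define
$$Z_1=Z-\sum_{\zeta\in\{0,\pi\}}R\big(Z^x(\cdot,\zeta),e_\zeta\big),\qquad Z_2=Z_1+\sum_{\zeta\in\{0,\pi\}}R\big(e_\zeta,Z_1^y(\zeta,\cdot)\big).$$
Both fields have the form in (b).

The component $Z_1^x$ vanishes for $y\in\{0,\pi\}$. Since $\operatorname{div}Z_1=\operatorname{div}Z$, it follows that $\partial_yZ_1^y=0$ on $\{0,\pi\}^2$. Hence $Z_2^x$ still vanishes for $y\in\{0,\pi\}$. By construction, $Z_2^y$ vanishes for $x\in\{0,\pi\}$. So $Z_2$ satisfies $(\ast)$, and $Z\in\mathfrak d$. ∎

### D. Proof of Lemma 4

We first find $Y\in\mathcal A\cap(\Omega_\nu+\mathfrak g)$, for some $\nu$, that satisfies the inequality in (9). We then make $A_Y$ scalar.

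*Step 1: frequencies not all equal.* For adjacent clusters, (5) and (6) give
$$\tau_{[S_{k\ell},S_{\ell k}]}=(n_k-n_\ell)\sin^2(\phi_\ell-\phi_k).$$
If all cluster sizes are equal, put $Z=0$. Otherwise, choose adjacent clusters with $n_k<n_\ell$, and put $Z=\mu[S_{k\ell},S_{\ell k}]$ with $\mu$ large. In both cases $\tau_{F_W+Z}$ is a finite sum
$$\bar\tau+\sum_m\gamma_m\cos\big(q_m(\phi_{\ell_m}-\phi_{k_m})\big),$$
with $\bar\tau<-d\rho$, $q_m\in\{1,2\}$ and $k_m\ne\ell_m$. Take $\nu$ from Lemma 2(c), and set
$$Y=\Omega_\nu+F_W+Z,\qquad b=-\sum_m\frac{\gamma_m\sin\big(q_m(\phi_{\ell_m}-\phi_{k_m})\big)}{q_m(\nu_{\ell_m}-\nu_{k_m})}.$$
Then $Y\in\mathcal A$, and
$$\tau_Y+Y^\circ b=\bar\tau+(F_W+Z)^\circ b=\bar\tau+O(1/N).$$
This is below $-d\rho$ for large $N$.

*Step 2: frequencies all equal.* Let $\mathcal B\subset\mathcal M$ be the set where all phase differences lie in $\{0,\pi\}$. Every field in $\mathfrak g$ vanishes on $\mathcal B$. By (6), $\tau_Z=0$ on $\mathcal B$ for all $Z\in\mathfrak d$. Thus every $Y\in f+\mathfrak d$ satisfies $\tau_Y\le-d\rho^*$ on $\mathcal B$. We will choose $Y$ so that all invariant probability measures of $Y^\circ$ are supported in $\mathcal B$.

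Number the clusters so that each $k\ge2$ is adjacent to some $p(k)<k$. Use the coordinates $\phi_1$ and $y_k=\phi_k-\phi_{p(k)}$ on $\mathcal M$. Since $S_{k\ell}^\circ=\sin(\phi_\ell-\phi_k)\partial_{\phi_k}$, we can apply Lemma 3 to the quotient graph, regarded as a single cluster. It shows that the following fields are restrictions of elements of $\mathfrak d$:

- $\sin(\phi_\ell-\phi_k)\partial_{\phi_j}$, for adjacent $k,\ell$ and $j\notin\{k,\ell\}$;
- $\sin^3y_k\,\partial_{y_k}$, provided that $r\ge3$.

For each adjacent pair $k<\ell$, add $c_{k\ell}\sin(\phi_\ell-\phi_k)\sum_{j\ne k,\ell}\partial_{\phi_j}$ to $f^\circ$. Multiples of $\sum_j\partial_{\phi_j}$ do not affect phase differences. So the differences now evolve as in the acyclic network
$$\dot\phi_\ell=\sum_{k<\ell}(c_{k\ell}+c_{\ell k})\sin(\phi_k-\phi_\ell).$$
Add also $-\kappa\sum_k\sin^3y_k\,\partial_{y_k}$, where $\kappa=0$ if $r=2$ and $\kappa>0$ if $r\geq3$. The result is $Y^\circ$ for some $Y\in f+\mathfrak d$.

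Fix values of $y_2,\dots,y_{k-1}$ in $\{0,\pi\}$. The set so defined is invariant, and on it
$$\dot y_k=-(\lambda+\kappa\sin^2y_k)\sin y_k,\qquad\lambda=\sum_{j<k}\pm(c_{jk}+c_{kj}),\tag{13}$$
with signs determined by the fixed values. If $r=2$, then $\lambda>0$. If $r\ge3$, choose $\kappa$ smaller than each of the finitely many nonzero values of $|\lambda|$. On each such set, the function
$$Y^\circ\cos y_k=(\lambda+\kappa\sin^2y_k)\sin^2y_k$$
then has constant sign and vanishes only where $\sin y_k=0$. Its integral over that set is zero for every invariant measure. Induction on $k$ shows that every invariant probability measure is supported in $\mathcal B$.

It follows that, for some $T>0$,
$$\frac1T\int_0^T\tau_Y\circ e^{tY^\circ}dt<-d\rho\quad\text{on all of }\mathcal M.$$
Otherwise, take empirical measures along violating orbit segments with $T\to\infty$. A weak limit point is invariant and gives $\tau_Y$ a mean of at least $-d\rho>-d\rho^*$, which is impossible. Now set
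$$b=\int_0^T(1-t/T)\,\tau_Y\circ e^{tY^\circ}dt.$$
Integration by parts shows that $\tau_Y+Y^\circ b$ equals the time average above.

*Step 3: making $A_Y$ scalar.* Let $Z_{\alpha\beta}=\sin x_\beta\,\partial_{x_\alpha}\in\mathfrak g$, and let $E_{\alpha\beta}$ be the matrix units. For any field $Y$ tangent to $\mathcal M$, the bracket $[Z_{\alpha\beta},Y]$ vanishes on $\mathcal M$, and
$$A_{[Z_{\alpha\beta},Y]}=A_YE_{\alpha\beta}-E_{\alpha\beta}A_Y.$$
With $Y$ from Step 1 or Step 2, put
$$\tilde Y=Y-\frac1{2d}\sum_{\alpha,\beta}[Z_{\alpha\beta},[Z_{\beta\alpha},Y]].$$
The $Z_{\alpha\beta}$ commute with $\Omega_\nu$, so the correction lies in $\mathfrak d$. Thus $\tilde Y\in\mathcal A$ and $\tilde Y^\circ=Y^\circ$. The matrix commutator identity
$$\sum_{\alpha,\beta}[E_{\alpha\beta},[E_{\beta\alpha},A]]=2dA-2(\operatorname{tr}A)I$$
gives $A_{\tilde Y}=(\tau_Y/d)I$. Hence $\tilde Y$ and $b$ satisfy (9). ∎

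### E. Proof of Lemma 5

Let $\alpha\ne\beta$ and let $m$ be odd. When $x_\alpha,x_\beta\in\{0,\pi\}$, the divergence of $\mathsf u_\alpha(\mathsf s_\alpha\partial_{x_\alpha}+\mathsf c_\beta^m\mathsf s_\beta\partial_{x_\beta})$ is $\mathsf u_\alpha(\mathsf c_\alpha+1)=0$. Lemma 3(b) therefore gives $X\in\mathfrak d$.

Put $\Sigma=\sum_{\alpha\ge2}\Lambda_\alpha\mathsf u_\alpha\in[0,1]$. The nonzero components of $X$ are
$$X_1=-\mathsf s_1(16\mathsf u_1+\mathsf c_1\Sigma),\qquad X_2=-\mathsf s_2(\Lambda_2\mathsf u_2+16\mathsf u_1\mathsf c_2^3),\qquad X_\alpha=-\Lambda_\alpha\mathsf u_\alpha\mathsf s_\alpha\quad(\alpha\ge3).$$
These formulas give $x^\top X^x\le0$ for $\|x\|_\infty\le\pi/2$. They also give the following sign property:

(S) $\mathsf s_jX_j<0$ whenever $x_1=\dots=x_{j-1}=0$ and $\mathsf s_j\ne0$.

For $j=1$, this uses that $16\mathsf u_1>8$ when $\mathsf c_1<0$.

*Step 1: a dominant expanding direction.* Let $\mathcal N_j=\{x_1=\dots=x_{j-1}=0,\ x_j=\pi\}\subset\mathbb T^n$. On $\mathcal N_j$ we have $\mathsf s_1=0$, so $DX$ is diagonal. To bound its entries, note that
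$$-(\mathsf u\mathsf s)'=\tfrac12(2\mathsf c^2-\mathsf c-1)\le1,\qquad-(\mathsf c^3\mathsf s)'=3\mathsf c^2-4\mathsf c^4\le\tfrac9{16}.$$
The first expression equals $0$ at $0$ and $1$ at $\pi$.

On $\mathcal N_1$, the first diagonal entry is at least $15$, and the others are at most $10$. On $\mathcal N_j$ with $j\ge2$, the $j$th entry is $\Lambda_j$, and the others are at most $\Lambda_{j+1}$, where $\Lambda_{d+1}=0$. In each case, some $\lambda_j>0$ strictly separates the $j$th entry from the rest.

Let $Q_j$ be the $n\times n$ diagonal matrix with $+1$ in the position of $x_j$ and $-1$ elsewhere. Then $Q_j(DX-\lambda_jI)$ is positive definite on $\mathcal N_j$. By compactness, there are $0<\eta_d<\min\{\eta,\pi/2\}$ and $\delta>0$ such that, for every $j$,
$$\xi^\top Q_j(DX+D_zE-\lambda_jI)\xi\ge0\quad\text{for all }\xi\in\mathbb R^n\tag{14}$$
on the set $\mathcal R_j=\{|x_\alpha|\le\eta_d\text{ for }\alpha<j,\ |x_j|\ge\pi-\eta_d\}$.

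*Step 2: almost no solution stays in $\mathcal R_j$.* Fix an integer $T\ge0$. Consider the closed set of states at time $T$ whose solutions remain in $\mathcal R_j$ for all $t\ge T$. Suppose that two distinct such states differ only in $x_j$.

Lift both solutions to one component of the preimage of $\mathcal R_j$ in $\mathbb R^n$, with their other initial coordinates equal. This component is convex. Let $\xi(t)$ be the difference of the lifts. Integrating (14) along the segment between them gives
$$\tfrac d{dt}\,\xi^\top Q_j\xi\ge2\lambda_j\,\xi^\top Q_j\xi.$$
The form is positive at time $T$, so it tends to infinity. This contradicts $\xi^\top Q_j\xi\le\xi_j^2\le4\eta_d^2$.

The set therefore meets each $x_j$-circle at most once, and it is null by Fubini's theorem. Pull it back to time $0$ and take the union over $T$ and $j$. The solutions that eventually stay in some $\mathcal R_j$ thus start in a null set.

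*Step 3: all other solutions approach $\mathcal M$.* Using (S) and compactness, choose successively $\eta_d\ge\eta_{d-1}\ge\dots\ge\eta_1>0$ so that, for each $j$, we have $\mathsf s_jX_j<0$ on
$$\{|x_\alpha|\le\eta_{j-1}\text{ for }\alpha<j,\quad\eta_j\le|x_j|\le\pi-\eta_j\}.$$
After decreasing $\delta$, we have $\frac d{dt}|x_j|\le-\delta$ on this set.

Suppose that a solution eventually satisfies $|x_\alpha|\le\eta_{j-1}$ for all $\alpha<j$, which is vacuous for $j=1$. Then it either eventually stays in $\mathcal R_j$ or eventually satisfies $|x_j|\le\eta_j$. Induction on $j$ and Step 2 complete the proof. ∎

### F. Proof of Theorem 1

(i) Take $Y$ and $b$ from Lemma 4, and let $L=e^{2b(\phi)/d}\|x\|^2$. Near $\mathcal M$, (9) gives
$$YL=\Big(\frac2d(\tau_Y+Y^\circ b)+O(\|x\|)\Big)L.$$
The field $X$ has no $\phi$-component, so $XL\le0$ there by Lemma 5. If $E$ is tangent to $\mathcal M$, its $x$-component vanishes at $x=0$. Hence $|EL|\le C\|E\|_{C^1}L$ for a constant $C$.

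Consequently, there are $\delta_0>0$ and a small neighborhood $\mathcal O=\{L<l_0\}$ of $\mathcal M$ on which
$$(Y+KX+E)L\le-2\rho L$$
for every $K\ge0$ and every tangent $E$ with $\|E\|_{C^1}\le\delta_0$. In particular, $\mathcal O$ is forward invariant. Neither $\mathcal O$ nor $\delta_0$ depends on $K$.

Choose $\eta>0$ with $\{\|x\|_\infty\le\eta\}\subset\mathcal O$, and take $\delta$ from Lemma 5. Fix $K\ge(\|Y\|_{C^1}+\delta_0)/\delta$. By Lemma 2(b), $Y+KX\in\mathcal A$. Lemmas 2(a) and 1 then provide $U_0$, $U_1$ and $\varepsilon^*$ such that, for $\varepsilon<\varepsilon^*$, system (2) becomes
$$\dot z=Y(z)+KX(z)+E(t,z),$$
with $E$ tangent to $\mathcal M$ and $\sup_t\|E(t,\cdot)\|_{C^1}\le\delta_0$.

In $\mathcal O$, the norm $\|x\|$ decays with rate $\rho$. In the time variable $Kt$, the vector field is $X+(Y+E)/K$, so almost every solution enters $\mathcal O$ by Lemma 5. The change of coordinates preserves $\mathcal M$ and is bi-Lipschitz uniformly in time. Both conclusions therefore hold for (2).

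(ii) Let $\Theta_t$ be the solution map of (2) from time $0$. Stability implies $\Theta_t(\mathcal M)\subseteq\mathcal M$. The image is open and closed in $\mathcal M$, so it equals $\mathcal M$. Hence $F_{V(t)}$ is tangent to $\mathcal M$ at every continuity time $t$. For fixed $k$, the functions $\sin(\phi_\ell-\phi_k)$ with $\ell\ne k$ are linearly independent. It follows that $V(t)\in\mathcal U$ at these times.

Along a solution $\phi(t)$ in $\mathcal M$, the matrix $\partial x(t)/\partial x(0)$ is the transition matrix of $\dot\xi=A_{F_{W+V(t)}}(\phi(t))\xi$. Its norm is $O(e^{-\rho t})$, uniformly over these solutions. Liouville's formula gives
$$\int_0^t\tau_{F_{W+V(s)}}(\phi(s))\,ds\le-d\rho t+C',\tag{15}$$
where $C'$ depends neither on $t$ nor on the solution.

Suppose that all frequencies are equal. For each $\sigma\in\{\pm1\}^r$, the curve $\phi_k(t)=\bar\omega_1t+(1-\sigma_k)\pi/2$ is a solution. Insert it in (15), divide by $t$, and let $t\to\infty$. By (5) and the zero mean of $V$, we obtain $\rho\le\rho^*$.

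Suppose instead that the frequencies are not all equal but the sizes are. Then (5) reads
$$\tau_{F_U}=-w_{\rm in}(U)+(n_1-1)\operatorname{div}F_U^\circ.$$
The Jacobian determinant of the diffeomorphism $\Theta_t|_{\mathcal M}$ has mean one. So for each $t$, some solution in $\mathcal M$ satisfies $\int_0^t\operatorname{div}F^\circ_{W+V(s)}(\phi(s))\,ds\ge0$. For that solution, (15) gives
$$\int_0^tw_{\rm in}(W+V(s))\,ds\ge d\rho t-C'.$$
Dividing by $t$ and letting $t\to\infty$ yields $\rho\le w_{\rm in}/d$. In the remaining case $\rho^*=\infty$, and there is nothing to prove. ∎

### G. Proof of Theorem 2

For $i\in\mathcal P_1$, put $\psi_i=\theta_i-\theta_{\chi(i)}$, and let $\psi$ be its value at the root. Let $\xi_1$ collect the differences of the $\psi_i$ along the tree of $\mathcal P_1$. Let $\xi_2$ be the part of $x$ that belongs to $\mathcal P_2$. Then $\xi=(\xi_1,\xi_2)$ is obtained from $x$ by a block upper unitriangular matrix.

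With $\Delta=\bar\omega_1-\bar\omega_2$ and $c=c_{12}+c_{21}$, the dynamics of $f$ on $\mathcal M$ and its transverse linearization are
$$\dot\psi=\Delta-c\sin\psi,\qquad\dot\xi=(J+B\cos\psi)\xi,\qquad J=\begin{bmatrix}J_1&J_{12}\\0&J_2\end{bmatrix},$$
where $J_{12}$ and the block matrix $B=[B_{k\ell}]$ are constant.

*The averaged system.* The flow $e^{qS_{12}}$ fixes the phases in $\mathcal P_2$ and sends each $\psi_i$ to $m_q(\psi_i)$, where $\tan(m_q(\psi)/2)=e^{-q}\tan(\psi/2)$. With $h=\cosh q+\sinh q\cos\psi$,
$$m_q'=\frac1h,\qquad\sin m_q=\frac{\sin\psi}h,\qquad\cos m_q=\frac{\sinh q+\cosh q\cos\psi}h.$$
To first order, this flow divides $\xi_1$ by $h$ and fixes $\xi_2$. For the pullback of $f$ we thus have $\dot\psi=\Delta h-c\sin\psi$. The rescaling of $\xi_1$ adds to its growth rate the term
$$\frac{\partial_\psi h}{h}\,\dot\psi=-\Delta\sinh q\sin\psi+c(\cos m_q-\cos\psi).$$

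Apply Lemma 1 with $U_0=0$ and $\Phi_s=e^{qS_{12}}$, where $q=-a\cos s$. Write $\langle\cdot\rangle$ for the mean over $s$, and set
$$\iota=\langle\cosh q\rangle=I_0(a),\qquad G(\psi)=\langle\cos m_q(\psi)\rangle,\qquad H(\psi)=\langle\sin m_q(\psi)\rangle.$$
Since $\langle\sinh q\rangle=0$, the averaged field gives
$$\begin{aligned}\dot\psi&=\iota\Delta-c\sin\psi,\\ \dot\xi_1&=\big(J_1+GB_{11}+c(G-\cos\psi)I\big)\xi_1+\iota(J_{12}+B_{12}\cos\psi)\xi_2,\\ \dot\xi_2&=H'B_{21}\xi_1+(J_2+GB_{22})\xi_2.\end{aligned}\tag{16}$$

*Large amplitude.* Below, $o(1)$ refers to $a\to\infty$ and is uniform in $\psi$. We have $\iota\to\infty$ and $|G|\le1$. The identity $m_q(\psi+\pi)=m_{-q}(\psi)+\pi$ gives $G(\psi+\pi)=-G(\psi)$, so $G$ has zero mean.

Moreover, $|\sin m_q(\psi)|=\operatorname{sech}(q-\log|\tan(\psi/2)|)$, with value $0$ at $\psi\in\{0,\pi\}$. The fraction of time that $a\cos s$ spends in an interval of fixed length tends to zero, uniformly in the position of the interval. Hence $\langle|\sin m_q|\rangle=o(1)$, and so
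$$H=o(1),\qquad H'\sin\psi=\langle\sin m_q\cos m_q\rangle=o(1).$$

Put $\zeta_1=\xi_1/\iota$ and $\zeta_2=\xi_2-\Delta^{-1}HB_{21}\zeta_1$. By (16), $\dot\zeta_1=O(\|\zeta\|)$ uniformly in $a$. In $\dot\zeta_2$, the two terms $\pm\iota H'B_{21}\zeta_1$ cancel, leaving
$$\dot\zeta_2=(J_2+GB_{22})\xi_2+\frac c\Delta H'\sin\psi\,B_{21}\zeta_1-\frac H\Delta B_{21}\dot\zeta_1.$$
Therefore $\dot\zeta=(J+C_a(\psi)+o(1))\zeta$, where
$$C_a=\begin{bmatrix}GB_{11}+c(G-\cos\psi)I&B_{12}\cos\psi\\0&GB_{22}\end{bmatrix}$$
is bounded uniformly in $a$ and has zero mean in $\psi$. The periodic substitution $\zeta=\big(I+(\iota\Delta)^{-1}\int_0^\psi C_a\big)\hat\zeta$ then gives $\dot{\hat\zeta}=(J+o(1))\hat\zeta$.

Let $P\succ0$ solve $(J+\rho I)^\top P+P(J+\rho I)=-I$, and let $L=\hat\zeta^\top P\hat\zeta$. For every sufficiently large $a$, we have $\dot L\le-2\rho L-\frac12\|\hat\zeta\|^2$ along (16).

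Fix such an $a$. Then $L$ is a positive definite quadratic form in $x$ whose coefficients are smooth in $\psi$. The nonlinear terms of the averaged field add $O(\|x\|^3)$ to $\dot L$. The tangent error in Lemma 1 adds $O(\varepsilon\|x\|^2)$. Thus $\dot L\le-2\rho L$ near $\mathcal M$ for small $\varepsilon$. Returning to the original coordinates proves the theorem. ∎
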